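# A Critical Rate of Group Sparsity for Unique Continuation on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether group sparsity alone determines a square-integrable field on the unit sphere from its values on an observed set. We assume that the $k$-th largest degree component of the field has norm $O(\eta^{-k})$, and assume nothing about which degrees occur. For every $\eta>1$, such a field is zero if it vanishes on a nonempty open set. For sets of positive area there is a critical rate $\eta_*$, above which unique continuation holds and below which it fails. We prove $5/4\le\eta_*\le48$, but do not determine $\eta_*$ exactly. The upper bound rests on a Turán–Nazarov inequality, which controls the low degrees of a group sparse field from any set of positive area, independently of the band limit. The lower bound rests on a Kakeya-type construction. It shows that every infinite set of degrees carries a nonzero field vanishing outside a set of arbitrarily small area. Thus Zygmund's uniqueness theorem for lacunary series fails on the sphere, however large the gaps are. We also characterize the sets of degrees that represent all measurable functions almost everywhere.

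**Keywords:** group sparsity; unique continuation; spherical harmonics; Turán–Nazarov inequality; Kakeya set; random field.

## 1. Introduction

Let $\sigma$ be the surface measure on $\mathbb S^2$, normalized by $\sigma(\mathbb S^2)=1$, and let $Y_{l,m}$ be orthonormal spherical harmonics. A field $T\in L_2(\mathbb S^2)$, such as a realization of an isotropic random field, has the expansion
$$
T=\sum_{l=0}^\infty T_l,\qquad T_l=\sum_{m=-l}^l\alpha_{l,m}Y_{l,m}.
$$
We call $T_l$ the *group* of degree $l$. Its norm $\|T_l\|_2=\|\alpha_{l\cdot}\|$ does not depend on the coordinate axes, which makes it natural to measure sparsity by groups [15]. See [12] for recent work on sparse isotropic fields and [13] for reconstruction from masked data.

Given data $T^\circ$ on a set $\Gamma\subset\mathbb S^2$, Li and Chen [17] proposed to inpaint the field by solving
$$
\min\ \Phi(T):=\sum_{l=0}^\infty\beta_l\|T_l\|_2^p\qquad\text{s.t.}\quad\int_\Gamma|T-T^\circ|^2d\sigma\le\varrho, \tag{1.1}
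$$
where $0<p<1$. Their model depends on the *unique continuation property*: an admissible field that vanishes on $\Gamma$ is zero. They obtain it for $\Gamma$ with interior by taking weights $\beta_l$ that grow exponentially in $l$. All admissible fields are then real analytic, and sparsity plays no part in the argument.

We ask whether sparsity itself gives unique continuation. Let
$$
e_s(T)=\min_{\#S\le s}\Big\|T-\sum_{l\in S}T_l\Big\|_2,\qquad
\mathcal T_\eta=\Big\{T\in L_2(\mathbb S^2):\ \sup_{s\ge0}\eta^se_s(T)<\infty\Big\},\quad\eta>1 .
$$
Equivalently, $T\in\mathcal T_\eta$ if its $k$-th largest group has norm $O(\eta^{-k})$. The degree of a group is thus replaced by its rank, and a field in $\mathcal T_\eta$ need not lie in any Sobolev space of positive order.

Earlier estimates on the sphere assume a band limit or smoothness. Marzo and Ortega-Cerdà [18] characterized the sets that control polynomials uniformly. Dicke and Veselić [7] proved $\|P\|_2\le(C/\sigma(\Gamma))^{2N+1/2}\|P\|_{L_2(\Gamma)}$ for polynomials of degree $N$. Fractal sets are treated in [5] and quasi-analytic classes in [3].

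On the circle, sparsity is well understood. Nazarov's form of Turán's lemma [19] depends only on the number of frequencies. By Zygmund's theorem [21, Ch. V], a Hadamard lacunary $L_2$ series that vanishes on a set of positive measure is zero. Kozma and Olevskiĭ [14] constructed spectra that represent every measurable function almost everywhere, with ratios of consecutive frequencies tending to $1$ arbitrarily slowly. No Hadamard lacunary spectrum can do this. On complex spheres, iterative constructions with homogeneous polynomials give inner functions and singular measures with small spectral projections [1, 8].

The results of this paper are the following.

- **A critical rate.** Fields in $\mathcal T_\eta$ have unique continuation from nonempty open sets for all $\eta>1$ (Theorem 2). For arbitrary sets of positive area, unique continuation holds if $\eta>\eta_*$ and fails if $\eta<\eta_*$, where $5/4\le\eta_*\le48$ (Theorems 3 and 5).
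- **No gap condition suffices.** Every infinite set of degrees carries a nonzero field in $\mathcal T_{5/4}$ that vanishes outside a set of arbitrarily small area. A set of degrees represents every measurable function almost everywhere if and only if it has infinitely many even and infinitely many odd elements (Theorems 4 and 5).
- **A Turán–Nazarov inequality.** If a field has at most $s$ nonzero groups above degree $L$, then its groups up to degree $L$ are bounded by $(6/\sigma(\Gamma))^{4(L+s)}$ times its root mean square on $\Gamma$ (Theorem 1). For small $p$, this gives stable recovery of band-limited fields by (1.1), even with constant weights (Corollary 2).

Section 2 proves the Turán–Nazarov inequality, and Section 3 proves unique continuation. In Section 4 we construct random harmonics of one degree with nearly prescribed variance. Section 5 uses them to build the counterexamples. Section 6 returns to inpainting, and Section 7 concludes.

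We write $\mathcal H_l$ for the harmonics of degree $l$, on which $-\Delta=\lambda_l:=l(l+1)$. The orthogonal projection onto $\mathbb P_L=\bigoplus_{l\le L}\mathcal H_l$ is $\Pi_L$. By the addition theorem, $\|P\|_\infty\le(L+1)\|P\|_2$ on $\mathbb P_L$. The mean of $f$ over $\Gamma$ is $\langle f\rangle_\Gamma$, and $\langle f\rangle$ is the mean of a periodic function. A set $E$ is *symmetric* if $E=-E$. Vanishing on a set is understood almost everywhere.

## 2. A Turán–Nazarov inequality for group sparse fields

Following Nazarov's scheme [19], we remove the groups one at a time and estimate the quotient of consecutive functions. The operator
$$
D_l=I+\lambda_l^{-1}\Delta,\qquad l\ge1,
$$
annihilates $\mathcal H_l$ and multiplies $\mathcal H_n$ by $1-\lambda_n/\lambda_l$.

### 2.1. Logarithmic Bernstein inequalities

The first lemma uses the classical majorization argument for polynomials [4]; compare Bernstein's inequality for geometric means [2]. The bound on Fourier coefficients will allow us to localize it.

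**Lemma 1.** *Let $f\not\equiv0$ be a trigonometric polynomial of degree at most $l$, where $l\ge1$, and let $\delta(f)=l^{-1}(\log\|f\|_\infty-\langle\log|f|\rangle)$. There is a function $w\ge0$ such that $|f''|\le l^2e^w|f|$ almost everywhere and*
$$
\langle w\rangle=\log4,\qquad\langle e^{w/4}\rangle\le2,\qquad|\widehat w(n)|\le2^{|n|+2}\delta(f)\quad(n\ne0).
$$

*Proof.* All algebraic polynomials in this proof have degree at most $2l$. Write $e^{ilt}f(t)=R_0(e^{it})$ and put $\mathcal DR=R-zR'/l$. Then $|\mathcal D^2R_0(e^{it})|=|f''(t)|/l^2$.

Replacing each factor $z-a$ of $R_0$ with $|a|<1$ by $1-\bar az$, we obtain
$$
Q(z)=Q(0)\prod_{j=1}^{2l}(1-a_jz),\qquad|a_j|\le1,\qquad|Q(e^{it})|=|f(t)|. \tag{2.1}
$$
The function
$$
H=\frac{\mathcal DQ}{Q}=\frac1{2l}\sum_{j=1}^{2l}\frac{1+a_jz}{1-a_jz}
$$
has positive real part in the open unit disc $\mathbb D$, and $H(0)=1$. In particular, $\mathcal D$ preserves the class of polynomials without zeros in $\mathbb D$.

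Suppose that $\tilde Q$ has no zeros in $\mathbb D$ and $|R|\le|\tilde Q|$ on $\partial\mathbb D$. For $|c|<1$, the maximum principle shows that $\tilde Q-cR$ has no zeros in $\mathbb D$. Neither has $\mathcal D\tilde Q-c\mathcal DR$, and therefore
$$
|\mathcal DR|\le|\mathcal D\tilde Q|\quad\text{on }\overline{\mathbb D}. \tag{2.2}
$$

Put $Q_1=Q+\mathcal DQ=(1+H)Q$. It has no zeros in $\mathbb D$, and $Q_1(0)=2Q(0)$. By (2.2) with constant $\tilde Q$, we have $\|Q_1\|_\infty\le2\|Q\|_\infty$. Let $H_1=\mathcal DQ_1/Q_1$. Since $|1+\zeta|\ge\max\{1,|\zeta|\}$ for $\operatorname{Re}\zeta\ge0$, two applications of (2.2) give
$$
|\mathcal DR_0|\le|Q_1|,\qquad|\mathcal D^2R_0|\le|(1+H_1)(1+H)Q|.
$$
We take $w=\log|1+H|+\log|1+H_1|\ge0$ on $\partial\mathbb D$.

Jensen's formula gives $\langle w\rangle=\log4$. From $|1+H|^{1/2}\le\sqrt2\operatorname{Re}(1+H)^{1/2}$, the mean value property and Fatou's lemma, we get $\langle|1+H|^{1/2}\rangle\le2$. The same holds for $H_1$, so $\langle e^{w/4}\rangle\le2$ by the Cauchy–Schwarz inequality.

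Finally, $G=l^{-1}\log(\|Q\|_\infty/Q)$ has nonnegative real part in $\mathbb D$, and $\operatorname{Re}G(0)=\delta(f)$. Hence its Taylor coefficients of positive order have modulus at most $2\delta(f)$. As $H-1=zG'$, for $|z|=1/2$ we have
$$
|\log(1+H)-\log2|\le|H-1|\le4\delta(f).
$$
By Cauchy's estimate, the $n$-th Fourier coefficient of $\log|1+H|$ has modulus at most $2^{|n|+1}\delta(f)$ for $n\ne0$. The same bound holds for $H_1$, because $\|Q_1\|_\infty/|Q_1(0)|\le\|Q\|_\infty/|Q(0)|$. ∎

For $0\ne P\in\mathbb P_l$, $l\ge1$, define
$$
\delta_l(P)=\frac1l\int_{\mathbb S^2}\log\frac{\|P\|_\infty}{|P|}\,d\sigma,\qquad R_l(P)=\max\Big\{1,\frac{|D_lP|}{|P|}\Big\}.
$$

**Lemma 2.** *Let $\gamma=\sigma(\Gamma)>0$, $l\ge1$ and $0\ne P\in\mathbb P_l$.*

1. *$\langle\log(\|P\|_\infty/|P|)\rangle_\Gamma\le4l\log(5/\gamma)$.*
2. *$\langle\log R_l(P)\rangle_\Gamma\le4\log(5/\gamma)$.*
3. *For each $\varepsilon>0$ there is $\delta_0=\delta_0(\Gamma,\varepsilon)>0$, independent of $l$ and $P$, such that $\delta_l(P)\le\delta_0$ implies $\langle\log R_l(P)\rangle_\Gamma\le\log48+\varepsilon$.*

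*Proof.* For orthonormal vectors $x,u$, let $f_{x,u}(t)=P(x\cos t+u\sin t)$. This is a trigonometric polynomial of degree at most $l$.

(1) Fix $x$ with $|P(x)|=\|P\|_\infty$. We have $|1-re^{i\theta}|\ge(1+r)|\sin(\theta/2)|$ for $r\ge0$. Hence (2.1) gives real numbers $t_j$ with
$$
|f_{x,u}(t)|\ge\|P\|_\infty\prod_{j=1}^{2l}\Big|\sin\frac{t-t_j}2\Big|.
$$
By the arithmetic–geometric mean inequality,
$$
\big\langle(\|P\|_\infty/|f_{x,u}|)^{1/(4l)}\big\rangle\le\big\langle|\sin(t/2)|^{-1/2}\big\rangle\le2.
$$
In polar coordinates about $x$, the measure $\sigma$ has density $\frac\pi2|\sin t|$ relative to the uniform distribution of $(t,u)$. Thus $\int(\|P\|_\infty/|P|)^{1/(4l)}d\sigma\le\pi<5$, and Jensen's inequality on $\Gamma$ proves (1).

(2) Let $(x,u)$ be a uniformly distributed orthonormal pair, and set
$$
h(x,u)=\log^+\frac{|f_{x,u}''(0)|}{l^2|P(x)|},\qquad h'(x,u)=h(x,x\times u).
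$$
Since $\Delta P(x)=f''_{x,u}(0)+f''_{x,x\times u}(0)$, we have
$$
R_l(P)(x)\le1+e^h+e^{h'}\le3e^{h+h'}. \tag{2.3}
$$
The distribution of $(x,u)$ is invariant under $u\mapsto x\times u$ and under the geodesic flow. Along almost every orbit of this flow, $h$ is at most the function $w$ of Lemma 1. Hence $\mathbb Ee^{h/4}=\mathbb Ee^{h'/4}\le2$, and
$$
\int R_l(P)^{1/4}d\sigma\le5. \tag{2.4}
$$
Jensen's inequality gives (2).

(3) Let $\varphi\ge0$ be a polynomial. Its restrictions to great circles have uniformly bounded degrees and coefficients. By Lemma 1, along the great circle determined by $(x,u)$,
$$
\langle\varphi h\rangle\le\langle\varphi w\rangle\le\langle\varphi\rangle\log4+C_\varphi\,\delta(f_{x,u}).
$$
Moreover $\mathbb E\,\delta(f_{x,u})\le\delta_l(P)$. Averaging and using (2.3), we obtain
$$
\int\varphi\log R_l(P)\,d\sigma\le\log48\int\varphi\,d\sigma+2C_\varphi\,\delta_l(P).
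$$
By (2.4), $\|\log R_l(P)\|_2$ is bounded by an absolute constant. It now suffices to choose $\varphi$ close to $\mathbf 1_\Gamma$ in $L_2$, and then $\delta_0$ small. ∎

### 2.2. The inequality

**Theorem 1.** *Let $L,s\ge0$ and $\gamma=\sigma(\Gamma)>0$. If $T$ has at most $s$ nonzero groups of degree greater than $L$, then*
$$
\|\Pi_LT\|_2\le\Big(\frac6\gamma\Big)^{4(L+s)}\exp\langle\log|T|\rangle_\Gamma\le\Big(\frac6\gamma\Big)^{4(L+s)}\langle|T|^2\rangle_\Gamma^{1/2}.
$$

*Proof.* We may assume that $\Pi_LT\ne0$ and that the degrees above $L$ are exactly $l_1<\dots<l_s$. Put $P_s=T$ and $P_{j-1}=D_{l_j}P_j$. Then $P_j\in\mathbb P_{l_j}$ for $j\ge1$, and $P_0=\sum_{n\le L}m_nT_n$, where
$$
m_n=\prod_{j=1}^s\Big(1-\frac{\lambda_n}{\lambda_{l_j}}\Big)\ge\prod_{j=1}^s\Big(1-\frac L{L+j}\Big)=\binom{L+s}s^{-1}\ge2^{-L-s}.
$$
So no $P_j$ is zero, and $\|\Pi_LT\|_2\le2^{L+s}\|P_0\|_\infty$.

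Apply Lemma 2(1) to $P_0$ (the estimate is trivial if $L=0$) and Lemma 2(2) to $P_1,\dots,P_s$. This gives
$$
\log\|P_0\|_\infty\le\langle\log|T|\rangle_\Gamma+4(L+s)\log(5/\gamma).
$$
Since $2\cdot5^4<6^4$, the first inequality follows. The second is Jensen's inequality. ∎

The exponent has the right order. For $T=(1-x_3)^{L+s}$ and a cap of area $\gamma$ about the north pole, the constant must be at least $\gamma^{-(L+s)}/(L+s+1)$. The projection $\Pi_L$ cannot be omitted, since $(x_1+ix_2)^l$ concentrates on the equator.

## 3. Unique continuation

### 3.1. Open sets

The next proof removes high frequencies by convolution with a measure of small support, a classical device in gap theorems (cf. [16]).

**Lemma 3.** *Let $g(t)=\sum_{n\ge1}a_n\cos nt$ and $c>0$. Suppose that for every $s\ge0$ there is a set $N_s$ of at most $s$ frequencies with $\sum_{n\notin N_s}|a_n|\le e^{-cs}$. If $g$ vanishes on an interval, then $g\equiv0$.*

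*Proof.* Since $g$ is continuous and periodic, it suffices to show that if $g=0$ on $[t_0-r,t_0]$, then $g=0$ near $t_0$.

Let $f$ be a trigonometric polynomial of degree at most $N$, with $|f|\le1$ on $\mathbb R$ and $|f|\le e^{-A}\le 1$ on $J=[t_0-2d,t_0-d]$. The Poisson inequality in the two half-planes gives
$$
\log|f(z)|\le N|\operatorname{Im}z|-A\,\omega(z),
$$
where $\pi\omega(z)$ is the angle subtended by $J$ at $z$. Averaging over the circle $|z-t|=d$, we get an absolute constant $\kappa>0$ such that
$$
\log|f(t)|\le Nd-\kappa A\qquad\text{for real }t,\ |t-t_0|\le d. \tag{3.1}
$$

Put $\varepsilon=\kappa c/2$. Let $\mathcal M$ be a finite set of at least $\pi/\varepsilon$ powers of $2$, all at least $3\varepsilon/r$. For $s\ge1$,
$$
\sum_{M\in\mathcal M}\ \sum_{n\in N_s,\,n>Ms}\frac Mn\le\sum_{n\in N_s}\frac2s\le2.
$$
Hence there is one $M\in\mathcal M$ such that, for infinitely many $s$,
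$$
\sum_{n\in N_s,\,n>Ms}\frac\pi{2n}\le\frac\varepsilon M=:d.
$$
For these $s$, let $X_s=\sum_{n\in N_s,\,n>Ms}\pm\pi/(2n)$ with independent uniform signs, and put
$$
f_s(t)=\mathbb E\sum_{n\in N_s}a_n\cos n(t+X_s).
$$
The averaging annihilates every frequency in $N_s$ above $Ms$, so $\deg f_s\le Ms$. We have $|f_s|\le1$ on $\mathbb R$. Since $|X_s|\le d$ and $3d\le r$, we also have $|f_s|\le e^{-cs}$ on $J$.

By (3.1), $|f_s|\le e^{-\varepsilon s}$ on $[t_0-d,t_0+d]$. On the other hand, $\mathbb EX_s^2\le\pi^2/(4M^2s)\to0$, so $f_s\to g$ pointwise. Thus $g=0$ near $t_0$. ∎

**Theorem 2.** *Let $\eta>1$. If $T\in\mathcal T_\eta$ vanishes on a nonempty open set, then $T=0$.*

*Proof.* Suppose that $T=0$ on a cap of radius $2r$, and let $\psi$ be smooth and supported in the concentric cap of radius $r$. The function $u(t)=\sum_l\cos((l+\frac12)t)\psi_l$ solves $u_{tt}-\Delta u+u/4=0$ with initial data $(\psi,0)$. By finite speed of propagation,
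$$
\int T\,\overline{u(2t)}\,d\sigma=\sum_l\Big(\int T_l\overline{\psi_l}\,d\sigma\Big)\cos(2l+1)t=0\qquad(|t|<r/2).
$$
By the Cauchy–Schwarz inequality, a constant multiple of this series satisfies the hypothesis of Lemma 3 with $c=\log\eta$. Hence $\int T_l\bar\psi\,d\sigma=0$ for all $l$ and all such $\psi$. Each $T_l$ is a polynomial vanishing on a cap, and so is zero. ∎

### 3.2. Sets of positive area

Theorem 1 alone gives unique continuation only at a rate depending on $\sigma(\Gamma)$. To obtain one rate for all $\Gamma$, we use Lemma 2(3) for the high degrees and the following lemma for the others.

**Lemma 4.** *Let $M\ge1$ be an integer, and let $Q_s\in\mathbb P_{Ms}$ converge to $T$ in $L_2$. If $\sigma(\Gamma)>0$ and $\limsup_ss^{-1}\langle\log|Q_s|\rangle_\Gamma<0$, then $T$ vanishes on a nonempty open set.*

*Proof.* We have $\|Q_s\|_\infty\le Cs$ with $C\ge1$. In spherical coordinates, $Q_s$ is a trigonometric polynomial of degree at most $Ms$ in each of two variables. Thus
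$$
v_s=s^{-1}\log\big(|Q_s|/(Cs)\big)
$$
extends to a plurisubharmonic function on $\mathbb C^2$, which is subharmonic on $\mathbb R^4$. On the real torus $\mathbb T^2$ we have $v_s\le0$. Since $\sigma$ has bounded density in these coordinates, the mean of $v_s$ over $\mathbb T^2$ is at most $-c$, for some $c>0$ and all large $s$.

For a trigonometric polynomial $f$ of degree $N$, passing from the real line to $\operatorname{Im}z=y$ increases both the maximum and the mean of $\log|f|$ by at most $N|y|$. Hence on $\mathbb T^2+iy$ we have $v_s\le2M|y|$, and the mean of $v_s$ there is at most $-c+2M|y|$.

Put $r=c/(128M)$. By Fubini's theorem there is $a_s\in\mathbb T^2$ such that the mean of $v_s$ over the complex ball $B(a_s,r)$ is at most $-c+2Mr$. If $a$ is real and $|a-a_s|\le r$, then $v_s-4Mr\le0$ on $B(a,2r)\supset B(a_s,r)$. The submean inequality gives
$$
v_s(a)\le4Mr-\frac c{16}=-\frac c{32}.
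$$
Along a subsequence, $a_s$ converges. Then $Q_s\to0$ uniformly on the image of a real disc of radius $r/2$, and this image has interior. ∎

**Theorem 3.** *Let $\eta>48$. If $T\in\mathcal T_\eta$ vanishes on a measurable set $\Gamma$ with $\sigma(\Gamma)>0$, then $T=0$.*

*Proof.* Suppose that $\|T\|_2=1$, and let $n_0$ be the smallest degree with $T_{n_0}\ne0$. Put $\varepsilon=\frac12\log(\eta/48)$, take $\delta_0$ from Lemma 2(3), and fix an integer $M\ge9/\delta_0$.

Let $S_s$ be the sum of the $s$ largest groups of $T$. Let $l_1<\dots<l_k$, with $0\le k\le s$, be its degrees above $Ms$. Put
$$
P_k=S_s,\qquad P_{j-1}=D_{l_j}P_j,\qquad Q_s=P_0\in\mathbb P_{Ms}.
$$
Each $P_j$ is obtained from $S_s$ by multiplying its groups by numbers in $[0,1]$. For a degree $n\le Ms$, this number is at least $1-s\lambda_n/(Ms)^2$. Therefore $Q_s\to T$ in $L_2$. For large $s$ we also have $\|\Pi_{n_0}P_j\|_2\ge\frac12\|T_{n_0}\|_2$ for all $j$.

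Theorem 1, applied on the whole sphere with $L=n_0$, gives
$$
\int\log|P_j|\,d\sigma\ge\log\big(\tfrac12\|T_{n_0}\|_2\big)-4(n_0+s)\log6\ge-8s
$$
for large $s$. For $j\ge1$ we have $P_j\in\mathbb P_{l_j}$, $\|P_j\|_\infty\le l_j+1$ and $l_j>Ms$. So, for large $s$,
$$
\delta_{l_j}(P_j)\le\frac{\log(l_j+1)}{l_j}+\frac8M\le\delta_0\qquad(1\le j\le k).
$$

Since $T=0$ on $\Gamma$, Jensen's inequality gives $\langle\log|S_s|\rangle_\Gamma\le\log\big(e_s(T)/\sqrt{\sigma(\Gamma)}\big)$. Applying Lemma 2(3) $k$ times, we find
$$
\langle\log|Q_s|\rangle_\Gamma\le-s\log\eta+O(1)+s(\log48+\varepsilon)=-\varepsilon s+O(1).
$$
By Lemma 4, $T$ vanishes on a nonempty open set. This contradicts Theorem 2. ∎

## 4. Random harmonics with prescribed variance

On the circle, changing the amplitude of a wave from place to place spreads its spectrum. On the sphere, we can prescribe the amplitude within a single degree if we give up a set of small area. The geometric idea is the Venetian blind construction of Davies [6] and Falconer [9], written with digit expansions as in Sawyer [20]. Placing waves along a Kakeya configuration goes back to Fefferman [10].

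For $\xi\in\mathbb S^2$, let $m_\xi$ be the uniform probability measure on the great circle $\xi^\perp$. We call $I\in L_1(\mathbb S^2)$ an *intensity* if
$$
I\,d\sigma=\int m_\xi\,d\nu(\xi)
$$
for a probability measure $\nu$, the *distribution of poles*. Intensities form a convex set. If $d\nu=\rho\,d\sigma$, then $I(x)=\int\rho\,dm_x$.

**Lemma 5.** *Let $A,B\subset\mathbb S^2$ be disjoint symmetric compact sets. There are $d,C>0$ with the following property. For all $\xi\in\mathbb S^2$, $0<h\le d$ and $\delta>0$, there is an intensity $I$, with poles within distance $h$ of $\xi$, such that*
$$
I\le C/h\quad\text{on }B,\qquad\sigma(A\cap\{I>0\})<\delta.
$$

*Proof.* Let $3d=\min\{1,\operatorname{dist}(A,B)\}$. Take $\xi$ as the north pole, and use the longitude $\phi$ and the tangent $y$ of the latitude as coordinates. The graph of $y=a\cos\phi+b\sin\phi$ is a great circle whose pole is within $\sqrt{a^2+b^2}$ of $\xi$. In the belt $|y|\le1$, the measure $\sigma$ is comparable to $d\phi\,dy$, and arc length on great circles in this belt is comparable to $d\phi$.

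Let $A'$ and $B'$ be the sets of longitudes of equatorial points within distance $d$ of $A$ and $B$, respectively. They are $\pi$-periodic, and
$$
|\sin(\phi-\phi')|\ge\tau:=\sin d\qquad(\phi\in B',\ \phi'\in A').
$$
A point of $A$ within distance $h$ of the equator has its longitude in $A'$, and similarly for $B$. If $A'$ is empty, the uniform distribution of poles on the cap of radius $h$ about $\xi$ has the required properties. Assume that $A'$ is not empty.

Given $n\ge2$, choose a $1/n$-dense subset $\phi_1<\dots<\phi_k$ of $A'\cap[0,\pi]$, and set
$$
w_j(\phi)=h\,e^{-\phi_j/\tau}\sin(\phi-\phi_j).
$$
For $\phi\in B'$ we have
$$
|\sin(\phi-\phi_{j+1})|\le|\sin(\phi-\phi_j)|+\phi_{j+1}-\phi_j\le|\sin(\phi-\phi_j)|\,e^{(\phi_{j+1}-\phi_j)/\tau}.
$$
It follows that
$$
|w_1|\ge|w_2|\ge\dots\ge|w_k|\ge h\tau e^{-\pi/\tau}\quad\text{on }B'. \tag{4.1}
$$

Let $U_1,\dots,U_k$ be independent random variables. For $j<k$, let $U_j$ be uniform on the midpoints of the $n$ equal subintervals of $[-1,1]$. Let $U_k$ be uniform on $[-1,1]$. Consider the random great circle
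$$
y=X(\phi):=\sum_{j=1}^kn^{1-j}U_jw_j(\phi).
$$
Since $|U_j|\le1-1/n$ for $j<k$,
$$
\Big|\sum_{i\ge j}n^{1-i}U_iw_i(\phi)\Big|\le n^{1-j}\max_{i\ge j}|w_i(\phi)|. \tag{4.2}
$$
In particular $|X|\le h$, so the pole is within $h$ of $\xi$.

If $w_k(\phi)\ne0$, the law of $X(\phi)$ is the average of the uniform laws on $n^{k-1}$ intervals of length $2n^{1-k}|w_k(\phi)|$. Call its density $p_\phi$. The random circle therefore defines an intensity $I$, and $I(\phi,y)\le C'p_\phi(y)$ with an absolute constant $C'$.

Let $\phi\in B'$. If two strings $(U_1,\dots,U_{k-1})$ first differ at position $j$, their $j$-th terms differ by at least $2n^{-j}|w_j(\phi)|$. By (4.1) and (4.2), each of the two remaining tails has modulus at most $n^{-j}|w_j(\phi)|$. So the $n^{k-1}$ intervals have disjoint interiors, and
$$
p_\phi\le\frac1{2|w_k(\phi)|}\le\frac{e^{\pi/\tau}}{2\tau h}.
$$
This bound does not depend on $n$ or $\xi$.

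Let $\phi\in A'$. Then $|w_j(\phi)|\le h/n$ for some $j$. By (4.2), the values of $X(\phi)$ lie in $n^{j-1}$ intervals of length $4hn^{-j}$. Hence $\sigma(A\cap\{I>0\})=O(1/n)$, and we take $n$ large. ∎

**Lemma 6.** *Every even measurable function $b:\mathbb S^2\to[0,1]$ is a limit in measure of intensities.*

*Proof.* The set of such limits is convex and closed under convergence in measure. Since $b$ is the uniform limit of $n^{-1}\sum_{j=1}^n\mathbf 1_{\{b\ge j/n\}}$, we may assume that $b=\mathbf 1_E$ with $E$ symmetric.

Given $\delta>0$, choose symmetric compact sets $B_0\subset E$ and $A\subset\mathbb S^2\setminus E$ with $\sigma(A\cup B_0)>1-\delta$. Let $B$ be a symmetric compact neighbourhood of $B_0$ disjoint from $A$, and take $d,C$ from Lemma 5.

For $j\ge1$ put $h=d/j$. Partition the sphere into finitely many cells $V_i$ of diameter at most $h$, and choose $\xi_i\in V_i$. Let $I_{j,i}$ be given by Lemma 5 for $\xi_i$ and $h$, and put $I_j=\sum_i\sigma(V_i)I_{j,i}$. We can arrange that
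$$
\sigma(A\cap\{I_j>0\})\le2^{-j}\delta. \tag{4.3}
$$
The function $I_{j,i}$ vanishes at $x$ unless $|x\cdot\xi_i|\le h$. The cells with this property lie in the belt $\{\xi:|x\cdot\xi|\le2h\}$, which has area $2h$. Hence $I_j\le2C$ on $B$.

The distribution of poles of $I_j$ tends weakly to $\sigma$, so $I_j\,d\sigma$ tends weakly to $\int m_\xi\,d\sigma(\xi)=\sigma$. Since the $I_j$ are uniformly bounded on a neighbourhood of $B_0$, it follows that $I_j\to1$ weakly in $L_2(B_0)$.

By Mazur's lemma, a finite convex combination $I$ of the $I_j$ satisfies $\int_{B_0}|I-1|^2d\sigma<\delta^3$. By (4.3), $\sigma(A\cap\{I>0\})\le\delta$. Therefore $\sigma\{|I-\mathbf 1_E|>\delta\}\le3\delta$. ∎

**Lemma 7.** *Let $b:\mathbb S^2\to[0,1]$ be even and measurable, and let $\delta>0$. For every sufficiently large $l$ there is a centred real Gaussian random element $F$ of $\mathcal H_l$ with*
$$
\mathbb E\|F\|_2^2=1,\qquad\sigma\{x:|\mathbb EF(x)^2-b(x)|>\delta\}<\delta.
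$$

*Proof.* By Lemma 6, choose an intensity $I$ close to $b$ in measure. Averaging over small rotations, against a continuous probability density on $SO(3)$, changes $I$ little in $L_1$. We may therefore assume that its poles have a continuous density $\rho$.

For an orthonormal basis $(u,v,\xi)$, let $G_\xi(x)=c_l\,(x\cdot u+i\,x\cdot v)^l\in\mathcal H_l$, with $c_l>0$ chosen so that $\|G_\xi\|_2=1$. The kernel
$$
\int\operatorname{Re}\big(G_\xi(x)\overline{G_\xi(x')}\big)\rho(\xi)\,d\sigma(\xi)
$$
does not depend on the choices of $u,v$. It is real and positive semidefinite, and belongs to $\mathcal H_l$ in each variable. So it is the covariance of a centred real Gaussian $F\in\mathcal H_l$. We have $\mathbb E\|F\|_2^2=1$ and
$$
\mathbb EF(x)^2=\int\rho(\xi)\,c_l^2\big(1-(x\cdot\xi)^2\big)^l\,d\sigma(\xi).
$$
Here $\rho$ is integrated against a probability measure that is invariant under rotations about $x$ and concentrates on $x^\perp$ as $l\to\infty$. Hence $\mathbb EF(x)^2\to\int\rho\,dm_x=I(x)$ uniformly. ∎

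## 5. Failure of unique continuation

We repeatedly subtract from a residual a harmonic whose standard deviation is proportional to that residual. At most points, this multiplies the residual by a random factor whose logarithm has negative mean. A related iteration on the circle, with factors $1-\cos\nu t$ and long blocks of frequencies, appears in [14, Section 3.4].

Let $Z$ be a standard normal variable. By Appendix A, $\mathbb E\log|1-Z/\sqrt2|<\log(4/5)$. Differentiating at $q=0$, we can fix $q\in(0,1)$ and $\vartheta$ with
$$
\vartheta_0:=\mathbb E|1-Z/\sqrt2|^q<\vartheta<(4/5)^q. \tag{5.1}
$$

**Lemma 8.** *There is an absolute constant $C_0$ with the following property. Let $r$ be a bounded real measurable function with $|r|$ even, and let $W\ge0$ be bounded and measurable. Let $a,\delta>0$ and $\int W|r|^qd\sigma\le a$. For every sufficiently large $l$ there are a real $F\in\mathcal H_l$ and a symmetric set $G$ such that*
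$$
\sigma(G)>1-\delta,\qquad\|F\|_2\le C_0\sup|r|,\qquad\int_GW|r-F|^qd\sigma\le\vartheta a.
$$

*Proof.* We may assume that $m=\sup|r|>0$. Let $0<\delta'<\delta$. Apply Lemma 7 to $b=r^2/m^2$ with a small enough tolerance, and multiply the result by $m/\sqrt2$. We obtain a Gaussian $F$ with $\mathbb E\|F\|_2^2=m^2/2$, whose standard deviation $v(x)$ satisfies
$$
\sigma(G)>1-\delta',\qquad G:=\big\{\,\big|v-|r|/\sqrt2\big|\le\delta'\big\}.
$$
The set $G$ is symmetric because $v$ is even. For $x\in G$, subadditivity of $t\mapsto t^q$ gives
$$
\mathbb E|r(x)-F(x)|^q=\mathbb E\big||r(x)|-v(x)Z\big|^q\le\vartheta_0|r(x)|^q+\delta'^{\,q}.
$$
Put $\vartheta_1=(\vartheta_0+\vartheta)/2$. For small $\delta'$ we get $\mathbb E\int_GW|r-F|^qd\sigma\le\vartheta_1a$.

By Markov's inequality, the integral is at most $\vartheta a$ with probability at least $1-\vartheta_1/\vartheta$. Also, $\|F\|_2>C_0m$ has probability at most $1/(2C_0^2)$. For large $C_0$, some realization satisfies both bounds. ∎

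The next theorem is a spherical counterpart of Menshov's correction and representation theorems. The corrected field is square-integrable; we do not claim that it is continuous.

**Theorem 4.** *Let $\Lambda$ be an infinite set of even (respectively odd) degrees, and let $g:\mathbb S^2\to\mathbb R$ be measurable and even (respectively odd).*

1. *For every $\varepsilon>0$ there is a real $T\in\mathcal T_{5/4}$, with $T_l=0$ for $l\notin\Lambda$, such that $\sigma\{T\ne g\}<\varepsilon$.*
2. *There are $F_l\in\mathcal H_l$ such that $\sum_{l\in\Lambda}F_l$ converges absolutely to $g$ almost everywhere.*

*Consequently, an arbitrary set of degrees represents every real measurable function by an almost everywhere convergent series if and only if it has infinitely many elements of each parity.*

*Proof.* In both parts we choose degrees $l_1<l_2<\dots$ in $\Lambda$ and real harmonics $F^{(k)}\in\mathcal H_{l_k}$. Write $r_k=g-F^{(1)}-\dots-F^{(k)}$. All terms have the same parity, so $|r_k|$ is even.

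(1) Put $\eta=5/4$ and $\theta=\eta^q\vartheta$. By (5.1), $\theta<1$. Choose $c>0$ such that $\Gamma_0=\{|g|\le c\}$ has area greater than $1-\varepsilon/3$. Then choose $K\ge c$ with $(c/K)^q\sum_{k\ge1}\theta^k<\varepsilon/3$. We construct decreasing symmetric sets $\Gamma_k$ such that
$$
|r_k|\le K\eta^{-k}\ \text{ on }\Gamma_k,\qquad\int_{\Gamma_k}|r_k|^qd\sigma\le c^q\vartheta^k. \tag{5.2}
$$
This holds for $k=0$. Given (5.2), apply Lemma 8 with
$$
r=r_k\mathbf 1_{\Gamma_k},\qquad W=\mathbf 1_{\Gamma_k},\qquad a=c^q\vartheta^k,\qquad\delta=2^{-k-1}\varepsilon/3
$$
and a large degree $l_{k+1}\in\Lambda$. We obtain $F^{(k+1)}$ and $G$, with $\|F^{(k+1)}\|_2\le C_0K\eta^{-k}$. Set
$$
\Gamma_{k+1}=\Gamma_k\cap G\cap\{|r_{k+1}|\le K\eta^{-k-1}\}.
$$
Then (5.2) holds for $k+1$. By Markov's inequality,
$$
\sigma(\Gamma_k\setminus\Gamma_{k+1})\le2^{-k-1}\varepsilon/3+(c/K)^q\theta^{k+1}.
$$
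The norm bounds show that $T=\sum_kF^{(k)}$ belongs to $\mathcal T_{5/4}$. The partial sums converge uniformly to $g$ on $\bigcap_k\Gamma_k$, which has area greater than $1-\varepsilon$.

(2) Fix $\theta\in(\vartheta,1)$. We construct bounded weights $W_k>0$ with $\int W_k|r_k|^qd\sigma\le\theta^k$, starting from $W_0=(1+|g|^q)^{-1}$.

Given $r_k$ and $W_k$, choose a symmetric set $E_k$ of area greater than $1-2^{-k}$ on which $r_k$ is bounded. Lemma 8, with $r=r_k\mathbf 1_{E_k}$, $W=W_k$, $a=\theta^k$ and $\delta=2^{-k}$, gives $F^{(k+1)}$ and a set $G_k$. Define
$$
W_{k+1}=W_k\ \text{ on }E_k\cap G_k,\qquad W_{k+1}=\frac{(\theta-\vartheta)\theta^k}{1+|r_{k+1}|^q}\ \text{ elsewhere}.
$$
Then $\int W_{k+1}|r_{k+1}|^qd\sigma\le\theta^{k+1}$.

For almost every $x$, the series $\sum_kW_k(x)|r_k(x)|^q$ converges, and $W_k(x)$ is eventually constant by the Borel–Cantelli lemma. At such points $\sum_k|r_k(x)|<\infty$. Since $F^{(k)}=r_{k-1}-r_k$, this proves (2).

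For the last assertion, apply (2) to the even and odd parts of a function. Conversely, if only finitely many degrees of one parity are available, then the corresponding part of every representable function agrees almost everywhere with a polynomial. ∎

We can now state the main result.

**Theorem 5.**

1. *For every infinite set $\Lambda$ of degrees and every $\varepsilon>0$, there is a nonzero real $T\in\mathcal T_{5/4}$, with $T_l=0$ for $l\notin\Lambda$, that vanishes on a closed set of area greater than $1-\varepsilon$.*
2. *There is $\eta_*\in[5/4,48]$ with the following property. If $\eta>\eta_*$, no nonzero field in $\mathcal T_\eta$ vanishes on a set of positive area. If $1<\eta<\eta_*$, some nonzero field in $\mathcal T_\eta$ does.*

*Proof.* (1) Passing to a subset, we may assume that all degrees in $\Lambda$ have the same parity. Take $l_0\in\Lambda$ and a nonzero real $g\in\mathcal H_{l_0}$. Let $\tilde T$ be given by Theorem 4(1) for $g$ and $\Lambda\setminus\{l_0\}$. The field $T=g-\tilde T$ has $T_{l_0}=g\ne0$ and vanishes on a set of area greater than $1-\varepsilon$. By inner regularity, we may take this set closed.

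(2) Let $\eta_*$ be the infimum of those $\eta>1$ for which no nonzero field in $\mathcal T_\eta$ vanishes on a set of positive area. The classes $\mathcal T_\eta$ decrease as $\eta$ increases, so $\eta_*$ has the stated property. Part (1) and Theorem 3 give the bounds. ∎

## 6. Consequences for inpainting

**Corollary 1.** *If $\eta>\eta_*^2$, two fields in $\mathcal T_\eta$ that agree on a set of positive area are equal. This fails for $1<\eta<\eta_*^2$. For nonempty open sets it holds for all $\eta>1$.*

*Proof.* Since $e_{2s}(T-T')\le e_s(T)+e_s(T')$, a difference of two fields in $\mathcal T_\eta$ lies in $\mathcal T_{\sqrt\eta}$. Conversely, every field in $\mathcal T_{\sqrt\eta}$ is such a difference, as we see by separating its groups of even and odd rank. Now apply Theorems 2 and 5. ∎

Next we consider model (1.1) with any positive nondecreasing weights. This includes the weights of [17] and also $\beta_l\equiv1$. The model is not truncated. The proof is the usual null space argument for $\ell_p$ minimization (cf. [11]).

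**Corollary 2.** *Let $\gamma=\sigma(\Gamma)>0$, let $T^*\in\mathbb P_L$ be feasible for (1.1), and suppose that*
$$
1/p\ge13(L+1)\log_2(6/\gamma).
$$
*Put $K=(6/\gamma)^{12(L+1)}$. Every feasible $\hat T\in L_2$ with $\Phi(\hat T)\le\Phi(T^*)$, and in particular every global minimizer, satisfies*
$$
\|\Pi_L\hat T-T^*\|_2\le4K\sqrt\varrho,\qquad\|\hat T-\Pi_L\hat T\|_2\le4K(L+1)^{1/p}\sqrt\varrho.
$$

*Proof.* Let $h=\hat T-T^*$, $a=\|\Pi_Lh\|_2$ and $s=2(L+1)$. From $\Phi(\hat T)\le\Phi(T^*)$, subadditivity of $t\mapsto t^p$ and monotonicity of the weights, we get
$$
\sum_{l>L}\|h_l\|_2^p\le\sum_{l\le L}\|h_l\|_2^p\le(L+1)a^p. \tag{6.1}
$$
Let $r$ be the sum of the groups of $h$ above degree $L$, other than the $s$ largest of them. Each group of $r$ has norm at most $2^{-1/p}a$, so (6.1) gives $\|r\|_2\le\sqrt s\,2^{-1/p}a$. Since $2\sqrt s\le6^{L+1}$, the assumption on $p$ gives $\|r\|_2\le a/(2K)$.

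Theorem 1, applied to $h-r$, yields
$$
a\le K\|h-r\|_{L_2(\Gamma)}\le2K\sqrt\varrho+a/2.
$$
This proves the first bound, and (6.1) then proves the second. ∎

Finally, let $T\in L_2(\Omega\times\mathbb S^2)$ be a centred $2$-weakly isotropic random field. Its coefficients are uncorrelated, with $\mathbb E|\alpha_{l,m}|^2=C_l$ and $\sum_l(2l+1)C_l<\infty$.

**Corollary 3.** *Suppose that the $k$-th largest of the numbers $C_l$ is $O(\eta^{-2k})$ for some $\eta>\eta_*$. Then, for every fixed $\Gamma$ of positive area, each $\alpha_{l,m}$ is a limit in $L_2(\Omega)$ of observations $\int_\Gamma T\bar\psi\,d\sigma$ with $\psi\in L_2(\Gamma)$.*

*Proof.* Let $X\in L_2(\Omega)$ be orthogonal to all these observations. The field $f(x)=\mathbb E[T(x)\bar X]$ vanishes on $\Gamma$ and has coefficients $\mathbb E[\alpha_{l,m}\bar X]$. By Bessel's inequality, $\|f_l\|_2^2\le C_l\,\mathbb E|X|^2$, so $f\in\mathcal T_\eta$. Hence $f=0$, and $X$ is orthogonal to every $\alpha_{l,m}$. ∎

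Since $C_l=O(1/l)$, the hypothesis holds automatically if the spectrum is supported on degrees $l_k\ge cQ^k$ with $c>0$ and $Q>48^2$. Thus large gaps do guarantee mean-square inpainting of isotropic random fields, although by Theorem 5 they do not guarantee unique continuation of individual fields.

## 7. Conclusion

Exponential decay of the groups in order of size can replace analyticity in inpainting on the sphere. Any rate suffices when the observed set has interior. For general observed sets of positive area there is a critical rate, strictly greater than one, and no sparseness of an infinite set of degrees can substitute for decay. The value of $\eta_*$ in $[5/4,48]$, and the behaviour at $\eta=\eta_*$, remain open.

## Appendix A. A Gaussian logarithmic moment

The variable $(Z-\sqrt2)^2$ is noncentral chi-squared, with one degree of freedom and noncentrality $2$. Hence $(1-Z/\sqrt2)^2$ is a mixture of standard gamma variables of shape $J+\frac12$, where $J$ is Poisson with mean $1$. Writing $\Psi$ for the digamma function, we obtain
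$$
2\,\mathbb E\log|1-Z/\sqrt2|=\mathbb E\,\Psi(J+\tfrac12)=\Psi(\tfrac12)+\sum_{j\ge1}\frac{\Pr(J\ge j)}{j-\frac12}.
$$
Since $\sum_{j\ge1}\Pr(J\ge j)=1$, the last sum is at most
$$
2\Big(1-\frac1e\Big)+\frac23\Big(1-\frac2e\Big)+\frac25\Big(\frac3e-1\Big)<1.49.
$$
Also $\Psi(\frac12)=-0.5772\ldots-2\log2<-1.96$. Therefore
$$
\mathbb E\log|1-Z/\sqrt2|<-0.235<\log(4/5)=-0.223\ldots
$$
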